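# GRADIENT COMPLEXITY OF PRIVATE-PROXY CONVEX OPTIMIZATION IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the private-proxy model of Menart & Nikolov (2026), an optimizer sees first-order information only through replies that satisfy $\rho$-zero-concentrated differential privacy (zCDP). Let $K$ be the number of steps taken by the non-private subgradient method, so that $K=L^2R^2/\alpha^2$ for general Lipschitz convex objectives and $K$ is smaller under a growth condition. Existing lower bounds concentrate on dimensions $d\ge K$, and existing upper bounds are at least $K$. We determine the gradient complexity of minimizing one nonsmooth convex function, or an average of boundedly many, without any relation between $d$ and $K$. For $\rho\le1$ and unrestricted batches, it is
$$\widetilde\Theta\Big(\min\{\sqrt K,d\}\,\sqrt{d/\rho}\Big),$$
with or without growth. Thus, for constant $\rho$ and $d$ polynomially smaller than $K$, private optimization takes fewer evaluations than the non-private subgradient method. The main algorithm is a momentum method whose random step lengths preserve a Gibbs-type measure exactly, even for nonsmooth objectives. Its privacy noise preserves the same measure. The lower bound splits the descent direction among many subgradients, none of which can be ignored. When $K\ge d^2$, we also obtain the tight bound $\widetilde\Theta(d\max\{1,\sqrt{d/\rho},d/(\bar m\rho)\})$ for a single function, every $\rho$, and every maximum batch size $\bar m$.

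## 1 INTRODUCTION

Most algorithms for differentially private (DP) learning minimize an empirical objective
$$F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathcal W\subseteq\mathbb R^d,$$
by repeatedly privatizing batches of gradients. The *private-proxy* model of Menart & Nikolov (2026) abstracts this design. The optimizer submits at most $\bar m$ queries at a time and receives a $\rho$-zCDP message about the answers. Its *gradient complexity* is the total number of queries needed to reach expected excess error $\alpha$.

Without privacy, the complexity of minimizing one Lipschitz convex function is known in every dimension. It is $\widetilde\Theta(\min\{K,d\})$, attained by subgradient descent and by cutting planes (Nemirovski & Yudin, 1983). The private counterpart has remained open. Menart & Nikolov (2026) state a lower bound of order $K\sqrt{d/\rho}$, truncated at about $d$, and leave open whether the truncation is tight. Anonymous (2026) refute the untruncated statement and extend the problem to objectives with growth. For unrestricted batches they prove
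$$\Omega\big(K+\sqrt{Kd/\rho}\big)\qquad\text{and}\qquad O\big(K+\min\{K\sqrt d,\ K^{3/4}d^{5/8}\}/\sqrt\rho\big),\tag{1}$$
where the lower bound requires, among other conditions, that $d\ge K$.

These results do not describe what happens as the accuracy increases in a fixed dimension. We therefore ask: *what is the private-proxy complexity of convex minimization when dimension and accuracy are both arbitrary?*

**Contributions.** Write $\Psi=\max\{1,\sqrt{d/\rho},d/(\bar m\rho)\}$ for the cost of one private gradient.

**1. Lower bound in every dimension.** For all $n,\rho,\bar m$, and all $d$ and $K$ above absolute constants, $\Omega(\min\{\sqrt K,d\}\,\Psi)$ evaluations are necessary (Theorem 4.1). At $\rho=1$ and $\bar m=\infty$ this reaches $d^{3/2}$, whereas the lower bound in (1) is at most of order $d$.

**2. Upper bound without the term $K$.** For $n=1$ and $\bar m=\infty$, we give a method using $\widetilde O(\sqrt{Kd}\,(1+\rho^{-1/2}))$ evaluations (Theorem 5.5). A private cutting-plane method uses $\widetilde O(d\Psi)$ (Theorem 5.6). Together they match the lower bound for every $\rho\le1$.

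For example, take $K=d^{3/2}$ and $\rho=1$. The upper bound in (1) is $d^{7/4}$. Private cutting planes and non-private subgradient descent both cost about $d^{3/2}$. The true complexity is $\widetilde\Theta(d^{5/4})$.

## 2 Related Work and Positioning

**Gradient complexity in private optimization.** Kulkarni et al. (2021) and Carmon et al. (2023) accelerate nonsmooth private optimization by smoothing, and the upper bound in (1) is also of this type. All of these bounds contain a term of order $K$, which pays for averaging subgradients. Our method avoids that term. It privatizes sums over dyadic blocks, as in the tree mechanism (Dwork et al., 2010; Chan et al., 2011), which Kairouz et al. (2021) applied to optimization.

**Lower bounds for proxy oracles.** Menart & Nikolov (2026) introduced the idea of measuring what is learned about one hidden vector given all the others. Anonymous (2026, Lemma B9) combine it with a budget on the number of times that vector is returned. We use both ideas. We change the hard instance, and we compare with an execution from which the vector is deleted. This removes the entropy term that restricts the dimension in their bounds.

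**Momentum and sampling.** Stopping a linear motion at a rate given by the increase of a potential is the principle of the bouncy particle sampler (Peters & de With, 2012; Bouchard-Côté et al., 2018). We apply it alternately to position and momentum. We also borrow momentum-conserving thermostats (Lowe, 1999), warm-start comparison (Lovász & Simonovits, 1993), and the virial identity of classical mechanics. Restarted Hamiltonian flows have been analyzed for smooth optimization (Fu & Wibisono, 2025). Our analysis needs neither smoothness nor a mixing-time bound.

## 3 Preliminaries and Problem Formulation

Norms are Euclidean, $B(x,r)$ is a closed ball, $\Pi$ denotes projection, and $a_\pm=\max\{\pm a,0\}$. A tilde hides a fixed power of $\log(2dK)$. We use the model and problem class of Anonymous (2026).

**Definition 3.1** (zCDP (Bun & Steinke, 2016)). A mechanism is $\rho$-zCDP if, for all $b>1$, the Rényi divergence of order $b$ between its outputs on inputs differing in one entry is at most $\rho b$.

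We use two facts from that paper. Adding $\mathcal N(0,\sigma^2I)$ to a map of sensitivity $s$ gives $s^2/(2\sigma^2)$-zCDP. On inputs differing in $j$ entries, the outputs of a $\rho$-zCDP mechanism have Kullback–Leibler (KL) divergence at most $\rho j^2$.

**Definition 3.2** (Problem class). Fix $L,R>0$, $\theta\ge2$ and $\lambda\ge0$. An instance has a public closed convex set $\mathcal W$, a public point $w^{(0)}\in\mathcal W$, and convex $L$-Lipschitz functions $f_1,\dots,f_n$ on $\mathbb R^d$ with fixed Borel subgradient selections. Their average $F$ attains its minimum $F^\star$ over $\mathcal W$ on a set $W^\star$. For all $w\in\mathcal W$,
$$\operatorname{dist}(w,W^\star)\le R,\qquad F(w)-F^\star\ge\lambda\operatorname{dist}(w,W^\star)^\theta .$$
The choice $\lambda=0$, with $1/0=\infty$, is the general convex class.

**Definition 3.3** (Private proxy (Menart & Nikolov, 2026)). In each round the optimizer chooses at most $\bar m$ queries $(w,i)\in\mathbb R^d\times[n]$, with repetitions allowed. The response to a query is the value and selected subgradient of $f_i$ at $w$. The proxy sends a reply computed from the current responses and the public history. For each history, the reply must be $\rho$-zCDP as a function of the responses, which range over $\mathbb R\times B(0,L)$.

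**Definition 3.4** (Minimax gradient complexity). $\mathfrak T^{(n)}_{\rho,\bar m}(\alpha)$ is the least worst-case expected number of queries of an optimizer–proxy pair that, on every instance, returns $\widehat w\in\mathcal W$ with $\mathbb E F(\widehat w)-F^\star\le\alpha$. Other computation is free.

Define
$$D_\Delta=\min\{R,(\Delta/\lambda)^{1/\theta}\},\qquad K=\frac{L^2D_\alpha^2}{\alpha^2},\qquad \Delta_{\max}=\min\{LR,(L^\theta/\lambda)^{1/(\theta-1)}\}.$$
A feasible point with error at most $\Delta$ lies within $D_\Delta$ of $W^\star$. Comparing growth with Lipschitzness shows that every feasible point lies within $\Delta_{\max}/L$ of $W^\star$, so its error is at most $\Delta_{\max}$. We always assume $0<\alpha\le\Delta_{\max}$. Since $2(\theta-1)/\theta\ge1$,
$$1\le\Delta_{\max}/\alpha\le K.\tag{2}$$

**Remark 3.5** (Number of components). We have $\mathfrak T^{(n)}_{\rho,\infty}\le n\,\mathfrak T^{(1)}_{\rho,\infty}$. To see this, replace each query by $n$ queries and let the proxy average their responses first. Changing one response then changes one average. Some dependence on $n$ is unavoidable: for very large $n$ the general convex problem contains stochastic optimization, which needs $\Omega(K)$ samples even when $d=1$.

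**Remark 3.6** (Privacy model). As in the earlier work on this model, privacy is required of each reply. We make no dataset-level claim. Our algorithms use public coins, which the proxy can publish in its first reply.

## 4 Lower Bounds for Gradient Complexity in Every Dimension

**Theorem 4.1** (Lower bound). *There are absolute constants $c_0,c_1,d_0>0$ such that, if $\alpha\le c_0\Delta_{\max}$ and $d\ge d_0$, then for all $n,\rho,\bar m$,*
$$\mathfrak T^{(n)}_{\rho,\bar m}(\alpha)\ge c_1\min\{\sqrt K,d\}\,\Psi .$$

**Proof overview.** The objective is a maximum of $k\asymp\min\{\sqrt K,d\}$ linear functions. Their coefficient vectors have constant norm and almost cancel. Every accurate point is correlated with the negative of their short sum, but any $k-1$ of the vectors say little about that sum.

An algorithm making $T$ queries receives some vector only about $T/k$ times. Deleting this vector changes only those responses, so it changes the transcript by $O(\rho T^2/k^2)$ in KL divergence. After the deletion, success has probability $e^{-\Omega(d)}$. Hence $T\gtrsim k\sqrt{d/\rho}$. Appendix A gives the details and the other two terms.

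## 5 Upper Bounds for Gradient Complexity in Every Dimension

Throughout this section $n=1$. A momentum method faces two sources of spurious energy: steps across kinks of the objective, and privacy noise. We design the steps and the noise so that both preserve one explicit measure. This bounds the energy at all times.

**Private measurements.** The algorithms access the objective in two ways.

**Lemma 5.1** (Probes and noisy sums).

*(a) Let $\phi$ be a public function of the response at a given point, with values in the unit ball of $\mathbb R^k$, and let $\eta,\beta\in(0,\frac12]$. The optimizer can learn $\phi$ within distance $\eta$, except with probability $\beta$, using*
$$O\big(\max\{1,\sqrt{k/\rho},\,k/(\bar m\rho)\}\log^2(1/(\eta\beta))\big)$$
*evaluations. If $\bar m=\infty$, then $\phi$ may depend on the responses at two points.*

*(b) Let $\bar m=\infty$. Let $\phi_1,\dots,\phi_j$ be such functions of one response each, and let $c_1,\dots,c_j\in[0,S]$ be public. One reply can return $\sum_ic_i\phi_i+\mathcal N(0,I)$ using $j\lceil S\sqrt{2/\rho}\rceil$ evaluations.*

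We call an application of (a) a *probe*. The cost of a scalar probe does not depend on $d$.

**Normalizing a stage.** For a sufficiently large absolute constant $C$, set
$$J=\lceil C\log(2dK)\rceil,\quad A=dJ^3,\quad r=6A\sqrt K,\quad \Gamma=2\sqrt{J+1},\quad \gamma=\frac1{12400\,\Gamma}.$$
A stage starts from $w\in\mathcal W$ with error at most $\Delta$, where $\Delta\ge\alpha/2$. Put $\tau=\Delta/(3LA)$ and $\mathcal W_0=\mathcal W\cap B(w,\tau r)$. Since $D_\Delta/\Delta$ is nonincreasing, $D_\Delta\le2\sqrt K\Delta/L=\tau r$. Thus $\mathcal W_0$ contains a minimizer. With $x=w+\tau y$, define
$$U(y)=\frac{F(x)-F^\star+2L\operatorname{dist}(x,\mathcal W_0)}{3L\tau}\ \ge\ \frac{F(\Pi_{\mathcal W_0}x)-F^\star}{3L\tau}+\frac{\operatorname{dist}(x,\mathcal W_0)}{3\tau}.\tag{3}$$
This function is convex and 1-Lipschitz, and
$$U(0)\le A,\qquad U(y)\ge\tfrac13(\|y\|-r)_+,\qquad U(y^\star)=0\ \text{ for some }\|y^\star\|\le r.\tag{4}$$
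One response determines a subgradient $g(y)$ of $U$, of norm at most one. Two responses determine a difference of values of $U$.

**The dynamics.** The state $z=(y,p_0,\dots,p_J)$ consists of a position and $J+1$ momenta in $\mathbb R^d$. Only $p_0$ moves the position. Let $\ell(t)$ be one plus the exponent of 2 in $t$.

---

**Algorithm 1** Drift–Kick–Exchange Method (one stage)

1. Draw $z_0$ uniformly from the unit ball of $\mathbb R^{(J+2)d}$. Let $y_0$ be its position.
2. **For** $t=1,\dots,N$, draw independent $e_t,e_t'\sim\mathrm{Exp}(1)$ and do the following.

   (a) *Drift.* Let $s_t$ solve $\int_0^{s_t}\big(1+\langle g(y_{t-1}+up_0),p_0\rangle_+\big)\,du=e_t$. Set $y_t=y_{t-1}+s_tp_0$ and $g_t=g(y_t)$.

   (b) *Kick.* Let $c_t$ solve $\int_0^{c_t}\big(1+\langle g_t,p_0-ug_t\rangle_-\big)\,du=e_t'$. Replace $p_0$ by $p_0-c_tg_t$.

   (c) *Exchange.* Redraw $(p_0,\dots,p_{\ell(t)})$ from the law of independent standard Gaussians conditioned on having the current sum, reweighted by $1+\langle g_t,p_0\rangle_-$. Call the resulting state $z_t$.

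3. **Return** $\displaystyle\bar y=\frac{\sum_t(c_ty_t+\Gamma s_ty_{t-1})}{\sum_t(c_t+\Gamma s_t)}$.

---

Let $N_0=\lceil8\sqrt{KA}/\gamma\rceil$. If $N_0>\gamma A/2$, we run Algorithm 1 with $N=\max\{N_0,2A\}$. Otherwise the run is too short for kinks to matter. We then take $N=N_0$ and use the *unit-step variant*, which sets $s_t=c_t=1$ and omits the reweighting. In both cases
$$N=O(\sqrt{Kd}\,J^{5/2}),\qquad N\le2^{J-1},\tag{5}$$
so $\ell(t)\le J$.

**Why the method makes progress.** Define the energy and its target bound by
$$H(z)=U(y)+\tfrac12\sum_{i=0}^J\|p_i\|^2,\qquad \bar H=(1+\gamma)A.$$

**Lemma 5.2** (Energy bound). *With probability at least $1-2^{-J}$, we have $H(z_t)\le\bar H$ for all $0\le t\le N$.*

By convexity, a long trajectory cannot keep almost all of its energy in the potential $U$. Since the total energy is bounded, $U$ must decrease on average.

**Lemma 5.3** (One-stage contraction). *With probability at least $1-2^{1-J}$, we have $U(\bar y)\le(1-\gamma)A$.*

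**Why the method is cheap to privatize.** The step lengths are scalars, so probes suffice to sample them. The only vector needed at step $t$ is the sum of the last $2^{\ell(t)-1}$ kicks. The exchange step needs this sum only after Gaussian noise has been added, which is what Lemma 5.1(b) supplies.

**Lemma 5.4** (Private implementation). *For $\bar m=\infty$, there is an optimizer–proxy pair whose output is within total variation $2^{1-J}$ of $\bar y$. It uses at most $NJ^{O(1)}(1+\rho^{-1/2})$ evaluations on every execution.*

Restarting $O(J^{3/2})$ times gives the main upper bound.

**Theorem 5.5** (Upper bound). *For all $d\ge1$ and $\rho>0$,*
$$\mathfrak T^{(1)}_{\rho,\infty}(\alpha)=\widetilde O\big(\sqrt{Kd}\,(1+\rho^{-1/2})\big).$$

**High accuracy.** When $K\ge d^2$, we instead read subgradients in full with probes and run a cutting-plane method.

**Theorem 5.6** (Cutting-plane bound). *For all $d,\rho,\bar m$, we have $\mathfrak T^{(1)}_{\rho,\bar m}(\alpha)=O(d\,\Psi\log^3(2dK))$.*

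Theorems 4.1, 5.5 and 5.6, with Remark 3.5, give the following.

**Corollary 5.7** (Matching bounds). *Let $\alpha\le c_0\Delta_{\max}$ and $d\ge d_0$. If $n$ is bounded and $\rho\le1$, then*
$$\mathfrak T^{(n)}_{\rho,\infty}(\alpha)=\widetilde\Theta\Big(\min\{\sqrt K,d\}\sqrt{d/\rho}\Big).$$
*If $K\ge d^2$, then $\mathfrak T^{(1)}_{\rho,\bar m}(\alpha)=\widetilde\Theta(d\,\Psi)$ for all $\rho$ and $\bar m$.*

**Comparison with the product form.** Menart & Nikolov (2026) proposed that private complexity is non-private complexity times the cost of one private gradient. For $\rho\le1$ and $\bar m=\infty$, Corollary 5.7 shows that this product overestimates the truth by the factor $\min\{K,d\}/\min\{\sqrt K,d\}$, up to logarithms. The product form therefore becomes correct at $K\ge d^2$.

**A non-private consequence.** Lemmas 5.2 and 5.3 remain true if the exchange step is deleted. The resulting method stores a constant number of vectors and uses $\widetilde O(\sqrt{Kd})$ evaluations, compared with $K$ for subgradient descent. We do not analyze its bit precision, which is the resource in memory–query tradeoffs (Woodworth & Srebro, 2019; Menart et al., 2026).

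## 6 Conclusion

For a bounded number of components, $\rho\le1$ and unrestricted batches, private-proxy minimization costs as much as $\min\{\sqrt K,d\}$ private gradients, up to logarithmic factors. Growth enters only through $K$. Our bounds do not determine the dependence on a growing $n$. For $K<d^2$, they also leave gaps when $\rho$ is large or the batch size is restricted.

## REFERENCES

Anonymous. Growth geometry reduces gradient complexity in differentially private empirical risk minimization. Submitted to ICLR 2027, 2026.

A. Bouchard-Côté, S. Vollmer, and A. Doucet. The bouncy particle sampler. *JASA*, 2018.

S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. In *NeurIPS*, 2020.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. In *FOCS*, 2023.

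T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

Q. Fu and A. Wibisono. Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time. Preprint, 2025.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu. Practical and private (deep) learning without sampling or shuffling. In *ICML*, 2021.

J. Kulkarni, Y. T. Lee, and D. Liu. Private non-smooth ERM and SCO in subquadratic steps. In *NeurIPS*, 2021.

L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

C. P. Lowe. An alternative approach to dissipative particle dynamics. *Europhysics Letters*, 1999.

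M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. In *COLT*, 2026. arXiv:2511.13999.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. *Physical Review E*, 2012.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In *COLT*, 2019.

# A Proofs for the Lower Bound

This section proves Theorem 4.1. Put $D=D_\alpha$ and $k=\lfloor\min\{\sqrt K/4224,\ d/2\}\rfloor$. By (2), suitable choices of $c_0$ and $d_0$ ensure $k\ge2$.

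## A.1 Hard construction

Draw $V,G_1,\dots,G_k$ independently from $\mathcal N(0,I/d)$. Let $\bar G$ be the mean of the $G_j$, and set
$$X_j=G_j-\bar G+\frac{V}{16k},\qquad \widetilde X_j=\Pi_{B(0,2)}X_j .$$
Take $\mathcal W=B(0,D/2)$ and $w^{(0)}=0$. Let $Q(w)=\alpha\|w\|^2/D^2$ on $\mathcal W$ and $Q(w)=\alpha\|w\|/D-\alpha/4$ outside it. Every component equals
$$F(w)=\frac L4\max_{j\le k}\langle\widetilde X_j,w\rangle+Q(w).$$
The oracle uses the smallest maximizing index, which we call the *label* of the query. The regularizer $Q$ enforces growth, as in Anonymous (2026, Lemma B5).

*Class membership.* The function $Q$ is convex with Lipschitz constant $\alpha/D=L/\sqrt K\le L/2$, so $F$ is $L$-Lipschitz. The domain has diameter $D\le R$. Strong convexity on $\mathcal W$ and $\lambda D^\theta\le\alpha$ give
$$F(w)-F^\star\ge\frac{\alpha\|w-w^\star\|^2}{D^2}\ge\frac{\alpha\|w-w^\star\|^\theta}{D^\theta}\ge\lambda\|w-w^\star\|^\theta .$$
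All of this remains true if one vector is removed from the maximum.

*Accuracy implies correlation.* Let $V^\perp$ be the component of $V$ orthogonal to all the $G_j$. Let $\mathcal G$ be the event that $\|V^\perp\|\ge1/2$ and $\|X_j\|\le2$ for every $j$. Each $X_j$ is a centered isotropic Gaussian with coordinate variance at most $1/d$, and $k\le d/2$. Chi-square tail bounds therefore give $\mathbb P(\mathcal G)\ge3/4$ for $d\ge d_0$.

Write $w=Dx/2$ and $\kappa=LD/(128k)\ge33\alpha$. On $\mathcal G$, bounding the maximum below by the average gives $F(w)\ge\kappa\langle V,x\rangle$. The choice $x=-V^\perp/\|V^\perp\|$ gives $F^\star\le-\kappa/2+\alpha/4$. Thus, on $\mathcal G$,
$$F(w)-F^\star\le8\alpha\quad\Longrightarrow\quad\langle V,x\rangle\le-1/4.\tag{6}$$

**Lemma A1** (Every vector is needed). *Fix $j$. If $x\in B(0,1)$ is computed from $(X_i)_{i\ne j}$ and independent randomness, then $\mathbb P(\langle V,x\rangle\le-1/4)\le2e^{-d/128}$.*

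*Proof.* The vectors $(X_i)_{i\ne j}$ carry the same information as their pairwise differences and their sum
$$S=-(G_j-\bar G)+\frac{k-1}{16k}V.$$
The differences are uncorrelated with $(S,V)$, hence independent of it. So $M:=\mathbb E[V\mid (X_i)_{i\ne j}]$ equals $\mathbb E[V\mid S]$. This is a centered isotropic Gaussian with coordinate variance at most
$$\frac1d\cdot\frac{((k-1)/(16k))^2}{(k-1)/k}\le\frac1{256d}.$$
Therefore $\mathbb P(\|M\|\ge1/8)\le\mathbb P(\chi_d^2\ge4d)\le e^{-d/2}$. The residual $V-M$ is a centered Gaussian independent of $x$, with covariance at most $I/d$. Hence $\mathbb P(\langle V-M,x\rangle\le-1/8)\le e^{-d/128}$. Adding the two bounds proves the lemma. □

## A.2 Proof of Theorem 4.1

Fix an $\alpha$-accurate pair with worst-case expected cost $T<\infty$, and run it on the random instance. Let $Z_j$ count the queries with label $j$. Some fixed $j$ has $\mathbb EZ_j\le T/k$. With $b=8T/k$, Markov's inequality gives $\mathbb P(Z_j>b)\le1/8$.

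Let $F_{-j}$ be the objective with vector $j$ removed. The oracles of $F$ and $F_{-j}$ agree on every query whose label is not $j$. We define two joint laws of the Gaussian vectors, the optimizer's seed, and the transcript.

- Under $\mathsf P_0$, all responses come from $F_{-j}$.
- Under $\mathsf P_1$, responses come from $F$ until a batch would raise the number of $j$-labelled queries above $b$. That batch and all later ones are answered from $F_{-j}$.

Fix the Gaussian vectors, the seed, and the history before round $t$. Let $u_t$ be the number of positions in which the two response arrays for this round differ. On every history, $u_t\le\bar m$ and $\sum_tu_t\le b$. Group privacy and the chain rule give
$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\rho\,\mathbb E_{\mathsf P_1}\sum_tu_t^2\le\rho\,b\min\{b,\bar m\}.\tag{7}$$
For unboundedly many rounds, apply this to finite prefixes and pass to the limit. If $b<1$, the two laws are equal.

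Let $\mathcal E$ be the event that the optimizer stops with $\widehat w\in\mathcal W$ and $\langle V,2\widehat w/D\rangle\le-1/4$. The execution under $\mathsf P_1$ agrees with the true one when $Z_j\le b$. The true error exceeds $8\alpha$ with probability at most $1/8$. By (6),
$$\mathsf P_1(\mathcal E)\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12 .$$
Lemma A1 gives $\mathsf P_0(\mathcal E)\le2e^{-d/128}$. By data processing, for $d\ge d_0$,
$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\ge\tfrac12\big(d/128-\log2\big)-\log2\ge d/512 .$$
Comparing with (7) yields $b\ge1$, $\rho b^2\ge d/512$ and $\rho b\bar m\ge d/512$. Hence $b\ge\Psi/512$ and $T\ge k\Psi/4096$. □

# B Proofs for the Upper Bound

We first construct the measurements. We then analyze the ideal dynamics, implement them through the proxy, and restart. Increasing $C$ makes $J$ exceed any given absolute constant.

## B.1 Private measurements

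*Proof of Lemma 5.1.* (a) We use iterative clipping, as in Biswas et al. (2020). Put $u=\log(1/(\eta\beta))>1$ and
$$m=\min\{\bar m,\lceil\sqrt{48ku/\rho}\,\rceil\},\qquad q=\lceil48ku/(\rho m^2)\rceil .$$
Start from $v_0=0$. In phase $i=0,\dots,\lceil\log_2(1/\eta)\rceil-1$, submit $q$ batches, each holding $m$ copies of the query or pair of queries. For each copy, the proxy projects $\phi-v_i$ onto $B(0,2^{-i})$. It averages the results and adds Gaussian noise of coordinate variance $2\cdot4^{-i}/(\rho m^2)$. One response affects one copy, so the sensitivity is $2^{1-i}/m$ and each reply is $\rho$-zCDP.

Let $v_{i+1}$ be $v_i$ plus the mean of the $q$ replies. If $\|\phi-v_i\|\le2^{-i}$, the projection has no effect. Then, except with probability $e^{-u}$,
$$\|\phi-v_{i+1}\|\le2^{-i}\sqrt{\frac{2}{\rho m^2q}}\,\big(\sqrt k+\sqrt{2u}\big)\le2^{-i-1}.$$
There are at most $1/\eta$ phases, so the total failure probability is at most $\beta$. The number of phases is also $O(u)$, and each costs $mq=O(u\max\{1,\sqrt{k/\rho},k/(\bar m\rho)\})$.

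(b) Query each point $m=\lceil S\sqrt{2/\rho}\rceil$ times, and give each copy of point $i$ the weight $c_i/m$. The weighted sum has sensitivity at most $2S/m\le\sqrt{2\rho}$. Adding $\mathcal N(0,I)$ makes it $\rho$-zCDP. □

## B.2 Invariance and the energy bound

**Lemma B1** (Motion on a line). *Let $h:\mathbb R\to\mathbb R$ be locally Lipschitz. Move a point from $u$ to the point $s$ satisfying $\int_u^s(1+h'_+)=e$, where $e\sim\mathrm{Exp}(1)$. This kernel maps the measure $(1+h'_-)e^{-h}\,du$ to $(1+h'_+)e^{-h}\,ds$.*

*Proof.* The transition density is $(1+h'_+(s))\exp(-\int_u^s(1+h'_+))$ for $s>u$. We have $h(u)+\int_u^sh'_+=h(s)+\int_u^sh'_-$. The density of the image at $s$ is therefore
$$(1+h'_+(s))\,e^{-h(s)}\int_{-\infty}^s(1+h'_-(u))\exp\Big(-\int_u^s(1+h'_-)\Big)du .$$
The last integral equals one. □

*Proof of Lemma 5.2.* Let $a(z)=\langle g(y),p_0\rangle$ and $\nu_\pm(dz)=(1+a(z)_\pm)e^{-H(z)}dz$. These measures are finite by (4).

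*Invariance.* Along a drift line, the derivative of $H$ is $a$ almost everywhere, because $U$ is convex. Fix the momenta and decompose Lebesgue measure in $y$ along lines parallel to $p_0$. Lemma B1 shows that the drift maps $\nu_-$ to $\nu_+$.

Along a kick line, the derivative of $H$ is $-a$. Fix $y$ and the other momenta, and decompose Lebesgue measure in $p_0$ along lines parallel to $g(y)$. Lemma B1 shows that the kick maps $\nu_+$ to $\nu_-$. In either step, if the direction of motion is zero, then $a=0$ and nothing moves.

The exchange redraws $(p_0,\dots,p_{\ell(t)})$ from their conditional law under $\nu_-$, given their sum and all other coordinates. It preserves $\nu_-$. Hence every full step preserves $\nu_-$.

*The unit-step variant.* Here drift and kick form the map $(y,p_0)\mapsto(y',p_0-g(y'))$, where $y'=y+p_0$. It is a composition of two shears, so it is invertible and preserves Lebesgue measure. By convexity it changes $H$ by
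$$U(y')-U(y)-\langle g(y'),p_0\rangle+\tfrac12\|g(y')\|^2\le\tfrac12 .$$
It therefore maps $e^{-H}dz$ to a measure at most $e^{1/2}e^{-H}dz$. The unweighted exchange preserves $e^{-H}dz$. Over $N\le\gamma A/2$ steps, the accumulated factor is at most $e^{\gamma A/4}$.

*Domination.* Let $M=(J+2)d$, and let $v_M$ be the volume of the unit ball of $\mathbb R^M$. On that ball $H\le A+2$, so $z_0$ has density at most $e^{A+2-H}/v_M$. Markov kernels preserve inequalities between measures. In both variants, every $z_t$ therefore has density at most
$$v_M^{-1}\,e^{A+2+\gamma A/4}\,(1+|a|)\,e^{-H}.$$

By (4), on $\{H\le h\}$ with $h\ge1$, both $\|z\|$ and $1+|a|$ are at most $r+5h$. Also $r+5(\bar H+1)\le4r$. Summing over the shells $\bar H+i<H\le\bar H+i+1$ gives
$$\mathbb P(H(z_t)>\bar H)\le e^{2-3\gamma A/4}\sum_{i\ge0}e^{-i}(4r+5i)^{M+1}\le3e^{2-3\gamma A/4}(4r)^{M+1}.$$
The last step uses $M+1\le A\le r/6$, which implies $(1+5i/(4r))^{M+1}\le e^{i/2}$.

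Finally, $(M+1)\log(4r)=O(dJ^2)$, while $\gamma A=\Omega(dJ^{5/2})$. For large $J$ the probability is at most $e^{-\gamma A/2}\le4^{-J}$. A union bound over the $N+1\le2^J$ times completes the proof. □

## B.3 One-stage guarantee

Write $\mathsf S=\sum_ts_t$ and $\mathsf C=\sum_tc_t$.

**Lemma B2** (Total step lengths). *With probability at least $1-2^{-J}$, we have $\mathsf S\le2N$ and $\mathsf C\ge N/1240$.*

*Proof.* This is immediate for unit steps. Otherwise $N\ge2A\ge J^3$. Chernoff bounds show that, except with probability $2e^{-\Omega(N)}\le2^{-J}$, we have $\sum_te_t\le2N$ and at least $N/10$ indices satisfy $\min\{e_t,e_t'\}\ge1$. Assume both. Since $s_t\le e_t$, we get $\mathsf S\le2N$.

Let $a_t=\langle g_t,p_0\rangle$ at the end of drift $t$, and call $t$ *steep* if $a_t<-60$. Every drift increases $U$ by at most $e_t$. The slope of $U$ along a drift is nondecreasing. So a steep drift has slope below $-60$ throughout, has $s_t=e_t$, and decreases $U$ by at least $60e_t$. Since $U(y_0)\le A+1\le N$,
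$$0\le U(y_N)\le3N-60\sum_{t\text{ steep}}e_t .$$
Thus at most $N/20$ steep indices have $e_t\ge1$. This leaves at least $N/20$ indices with $a_t\ge-60$ and $e_t'\ge1$. For each of them, the kick equation gives $1\le61c_t+c_t^2/2$, so $c_t\ge1/62$. □

*Proof of Lemma 5.3.* Assume the events of Lemmas 5.2 and B2. Let $P=\sum_ip_i$ and $\Phi=\langle P,y-y^\star\rangle$. By Cauchy–Schwarz,
$$\langle P,p_0\rangle\le\sqrt{J+1}\sum_i\|p_i\|^2=\Gamma(H-U).$$
Drift $t$ changes $\Phi$ by $s_t\langle P,p_0\rangle\le\Gamma s_t(\bar H-U(y_{t-1}))$. Kick $t$ changes it by $-c_t\langle g_t,y_t-y^\star\rangle\le-c_tU(y_t)$. The exchange leaves it unchanged. Summing over $t$,
$$\sum_t\big(c_tU(y_t)+\Gamma s_tU(y_{t-1})\big)\le\Gamma\mathsf S\bar H+|\Phi(z_0)|+|\Phi(z_N)|.\tag{8}$$
When $H\le\bar H\le2A$, we have $\|P\|\le\Gamma\sqrt A$ and, by (4), $\|y-y^\star\|\le2r+3\bar H\le3r$. The two boundary terms in (8) thus total at most $36\Gamma A\sqrt{KA}$. Since $\mathsf C\ge N_0/1240\ge80\Gamma\sqrt{KA}$, this is at most $\mathsf C\bar H/2$.

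Jensen's inequality and $\mathsf S\le2480\,\mathsf C$ now give
$$U(\bar y)\le\bar H\Big(1-\frac{\mathsf C/2}{\mathsf C+\Gamma\mathsf S}\Big)\le(1+\gamma)(1-2\gamma)A\le(1-\gamma)A.\qquad\square$$

## B.4 Implementation through the proxy

*Proof of Lemma 5.4.* Put $\beta=2^{-3J}$. All probes have failure probability $\beta^2$ and precision $2^{-C'J}$, for a large absolute constant $C'$. Each probed scalar has a public bound $2^{O(J)}$, by which we normalize before clipping to $[-1,1]$. A probe then costs $J^{O(1)}(1+\rho^{-1/2})$.

The simulation aborts and returns $0$ in three cases: a step length exceeds $3J$, a current or proposed $p_0$ has norm above $2^J$, or the rejection sampler below exhausts its trials. This makes the cost bound deterministic. Every reply comes from Lemma 5.1, so it is private on all inputs.

The optimizer knows $z_0$. After step $t$ it will know $y_t,s_t,c_t$ and $p_0,\dots,p_{\ell(t)-1}$. The other momenta are determined by the transcript and the instance, but need not be known. We show that, from any state with $H\le\bar H$, one simulated step, including its step lengths, is within total variation $O(\beta)$ of the ideal step.

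*Step lengths.* Each length solves $\Lambda(s)=e$, where $e\sim\mathrm{Exp}(1)$ and $\Lambda(s)=\int_0^s\chi$. For both drift and kick, the rate $\chi$ is nondecreasing and lies in $[1,2^{J+1}]$ on $[0,3J]$.

For a kick, $\Lambda(s)$ is a function of one response, so one probe evaluates it. For a drift, put $h(u)=U(y+up_0)$. Convexity gives
$$\Lambda(s)=s+h(s)-\min_{[0,s]}h .$$
An approximate minimizer is found by bisection with $O(J)$ probes of the slope. If an estimated slope is smaller in magnitude than the probe error, we stop there; otherwise its sign is correct. A two-point probe then evaluates the difference of values. In both cases we obtain $\Lambda(s)$ within $\eta=\beta\zeta/(3J)$, where $\zeta=\beta2^{-J}$.

Divide $[0,3J]$ into cells of width $\zeta$. Draw $e$, find by binary search the cell in which $\Lambda$ crosses $e$, and return a uniform point of that cell. Apart from probe failures, there are three sources of error.

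- The true length exceeds $3J$ with probability at most $e^{-3J}\le\beta$.
- The search can err only if $e$ is within $\eta$ of the value of $\Lambda$ at a grid point. This has probability $O(\beta)$.
- The true density $\chi e^{-\Lambda}$ is a product of monotone functions and has variation at most $2^{J+2}$ on $[0,3J]$. Replacing it by its cell averages changes it by at most $2^{J+2}\zeta=4\beta$ in $L^1$.

*The unweighted exchange.* Let $\ell=\ell(t)$, $\Sigma_\ell=p_0+\dots+p_\ell$ and $t'=t-2^{\ell-1}$. Either $t'=0$ or $\ell(t')>\ell$, so the optimizer knows the value $\Sigma_\ell(z_{t'})$. The exchanges strictly between $t'$ and $t$ have level below $\ell$ and preserve $\Sigma_\ell$. Just before exchange $t$, therefore,
$$\Sigma_\ell=\Sigma_\ell(z_{t'})-\sum_{t'<i\le t}c_ig_i .$$
The weights $c_i\le3J$ and the points $y_i$ are public. Lemma 5.1(b) gives a sample of $\Sigma_\ell+\mathcal N(0,I)$. The optimizer adds $\mathcal N(0,I/\ell)$ and multiplies by $\ell/(\ell+1)$. The result has law
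$$\mathcal N\Big(\frac{\ell}{\ell+1}\Sigma_\ell,\ \frac{\ell}{\ell+1}I\Big),$$
which is the law of $\Sigma_{\ell-1}$ given $\Sigma_\ell$ for independent standard Gaussian momenta. The optimizer takes it as the new $\Sigma_{\ell-1}$ and draws $p_0,\dots,p_{\ell-1}$ conditionally on this sum. The last momentum is implicitly $p_\ell=\Sigma_\ell-\Sigma_{\ell-1}$. This is an exact sample of the unweighted exchange, and repeating the procedure gives independent samples.

*Reweighting.* Let $\omega(a)=1+a_-$. Under the unweighted law, $a=\langle g_t,p_0\rangle$ is Gaussian with some mean $\bar a$ and variance at most one. Draw one pilot sample, estimate its value of $\omega$ within 1, and add $2J+1$ to obtain a public number $\bar\omega$. Except with probability $O(\beta)$, the estimate is correct and the pilot satisfies $|a-\bar a|\le J$. Then, since $\omega\ge1$ is 1-Lipschitz,
$$\frac1{4J+3}\le\frac{\omega(a)}{\bar\omega}\le1\qquad\text{whenever }|a-\bar a|\le J .$$
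Now draw fresh samples and accept each with probability $\min\{1,\omega(a)/\bar\omega\}$, evaluated by a probe. Within $O(J^2)$ trials one is accepted, except with probability $\beta$.

With exact probes, the accepted sample is reweighted by $\min\{\omega,\bar\omega\}$. Jensen's inequality gives $\mathbb E\,\omega(a)\ge\omega(\bar a)$, and $\omega(a)\le\omega(\bar a)(1+|a-\bar a|)$. The distance from the desired law is therefore at most
$$\frac{\mathbb E(\omega(a)-\bar\omega)_+}{\mathbb E\,\omega(a)}\le\mathbb E\big[(1+|a-\bar a|)\,\mathbf 1\{|a-\bar a|>J\}\big]\le\beta .$$
Probe errors add $O(\beta)$. Since $\|\Sigma_\ell\|\le\Gamma\sqrt A+3J$, the probability that some proposal has $\|p_0\|>2^J$ is also $O(\beta)$.

*Total error and cost.* Couple the two processes step by step until the ideal energy exceeds $\bar H$. By Lemma 5.2 and (5), they disagree with probability at most $2^{-J}+O(N\beta)\le2^{1-J}$.

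Each step uses $O(J^2)$ probes and $O(J^2)$ noisy sums. A noisy sum at step $t$ costs $2^{\ell(t)-1}\lceil3J\sqrt{2/\rho}\rceil$. The blocks $(t',t]$ of any one level are disjoint, so $\sum_{t\le N}2^{\ell(t)-1}\le NJ$. The total cost is $NJ^{O(1)}(1+\rho^{-1/2})$. □

## B.5 Proof of the main upper bound

*Proof of Theorem 5.5.* Start with $w=w^{(0)}$ and $\Delta=\Delta_{\max}$. While $\Delta>\alpha/2$, run the stage of Lemma 5.4, replace $w$ by $\Pi_{\mathcal W_0}(w+\tau\bar y)$, and replace $\Delta$ by $(1-\gamma)\Delta$.

Suppose a stage starts with error at most $\Delta$. By (3) and Lemmas 5.3 and 5.4, it ends with error at most $3L\tau(1-\gamma)A=(1-\gamma)\Delta$, except with probability $2^{2-J}$. By (2), there are at most $\lceil\gamma^{-1}\log(2K)\rceil=O(J^{3/2})$ stages. For large $C$, the probability that any of them fails is at most $1/(2K)$.

The output is always feasible, so its expected error is at most $\alpha/2+\Delta_{\max}/(2K)\le\alpha$. By (5), the cost is $\sqrt{Kd}\,J^{O(1)}(1+\rho^{-1/2})$. □

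## B.6 Cutting-plane upper bound

*Proof of Theorem 5.6.* Let $f=(F+L\operatorname{dist}(\cdot,\mathcal W))/(2L)$. This function is convex and 1-Lipschitz, and $F(\Pi_{\mathcal W}x)-F^\star\le2L(f(x)-\min f)$. Put $\varrho=\Delta_{\max}/L$. The ball $B_0=B(w^{(0)},\varrho)$ contains a minimizer of $f$.

Let $\eta=1/(24K)$. At step $i$, take the centroid $x_i$ of $B_i$. Use Lemma 5.1(a) with $k=d$ to obtain $\widehat g_i$ within $\eta$ of a subgradient of $f$ at $x_i$. Set
$$B_{i+1}=\{x\in B_i:\langle\widehat g_i,x-x_i\rangle\le0\},$$
and stop early if $\widehat g_i=0$. A halfspace bounded by a hyperplane through the centroid contains at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). After $I=O(d\log(1/\eta))$ steps, $\operatorname{vol}B_I<\eta^d\operatorname{vol}B_0$.

Assume that all probes succeed, so $\|\widehat g_i\|\le2$. For each $x\in B_0$, some point of $(1-\eta)x+\eta B_0$ has been cut away. Hence $\min_i\langle\widehat g_i,x_i-x\rangle\le4\eta\varrho$. This also holds after an early stop. By the minimax theorem, there is a probability vector $\pi$, computable from the transcript, such that
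$$\sum_i\pi_i\langle\widehat g_i,x_i-x\rangle\le4\eta\varrho\qquad\text{for all }x\in B_0 .$$
This is an accuracy certificate in the sense of Nemirovski et al. (2010).

Replacing each $\widehat g_i$ by the true subgradient adds at most $2\eta\varrho$. By convexity, $\bar x=\sum_i\pi_ix_i$ satisfies $f(\bar x)-\min f\le6\eta\varrho$. The output $\Pi_{\mathcal W}\bar x$ has error at most $12\eta\Delta_{\max}\le\alpha/2$. If no certificate exists, we output $w^{(0)}$.

Give each probe failure probability $1/(2KI)$. By (2), failures add at most $\alpha/2$ to the expected error. The $I$ probes cost $O(d\,\Psi\log^3(2dK))$ evaluations in total. □
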